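# A Complexity Dichotomy for Mean-Variance and Expected-Utility Control with One Controlled Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly non-degenerate diffusion in $\mathbb R^d$ with bounded Lipschitz data is considered. The drift and volatility of one coordinate are controlled, and the other coordinates are uncontrolled factors which can be simulated. The reward has an integral and a terminal part. For the expected reward and for exponential utility, the value can be computed with accuracy $\varepsilon$ at cost $\exp(C\log^2(d/\varepsilon))$. For the mean-variance criterion with any non-zero weight on the variance, every randomised algorithm needs in the worst case $\exp(\min(d,1/\varepsilon)^\nu)$ evaluations of the data, for a small $\nu>0$, once $d$ and $1/\varepsilon$ are large. The same lower bound holds for every $C^4$ utility with positive derivative and non-constant absolute risk aversion.

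**keywords:** mean-variance, stochastic control, Hamilton-Jacobi-Bellman, risk-sensitive control, curse of dimensionality.

## 1. Introduction

The criterion of Markowitz [19] does not obey Bellman's principle. Li and Ng [16] and Zhou and Li [23] overcame this for linear models by an embedding into linear-quadratic problems. For general diffusions, Aivaliotis and Veretennikov [3, 4] and Aivaliotis and Palczewski [2] add the accumulated reward to the state and remove the squared mean by a scalar dual parameter. The resulting HJB equation is degenerate in the new variable. In [4] it is solved in the viscosity sense and, after a regularisation, in Sobolev spaces.

This approach is intended for computation. On a grid of fixed dimension the new variable costs only a polynomial factor. When the state contains many factors, however, grids must be replaced by simulation, and one may ask whether the variance remains equally cheap. A related question concerns risk-sensitive criteria, which agree with the mean-variance criterion up to second order and need no new variable. Is their use in its place only a convenience?

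Earlier complexity results do not answer these questions. For finite Markov decision processes, exact mean-variance problems are hard (Mannor and Tsitsiklis [18], Piribauer, Sankur and Baier [21]), but [18] also gives efficient additive approximations when the states are listed explicitly and strategies may depend on the history. The exponential lower bounds of Chow and Tsitsiklis [7] and of Kearns, Mansour and Ng [15] already apply to the expected reward, so they do not detect the variance. Nonlinear Monte Carlo methods have polynomial cost for classes of non-degenerate semilinear equations [12, 24]; one such method is shown to fail for a particular HJB equation in [13]. Finally, linear and exponential utilities are known to be the only ones that dynamic programming can optimise without enlarging the state [20]. That is a limitation of one method and gives no bound on cost.

Let $W=(W^0,W')$ be a $d$-dimensional Wiener process, with $W^0$ scalar. Consider the state $X=(Z,\Xi)\in\mathbb R\times\mathbb R^{d-1}$ given by

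$$
\begin{aligned}
dZ_t&=b(\alpha_t,t,X_t)\,dt+\sigma(\alpha_t,t,X_t)\,dW^0_t,\\
d\Xi_t&=\bar b(t,\Xi_t)\,dt+\bar\sigma(t,\Xi_t)\,dW'_t,\qquad X_0=0 .
\end{aligned}\tag{1}
$$

A strategy $\alpha$ takes values in $[0,1]$ and is progressively measurable for the filtration $(\mathcal F_t)$ of $W$. The reward and the value are

$$
G^\alpha=\int_0^1f(\alpha_t,t,X_t)\,dt+\Phi(X_1),\qquad v=\sup_\alpha J(G^\alpha),
$$

where the criterion $J$ depends only on the law of the reward. The mean-variance criterion is $J(G)=EG-\theta\operatorname{Var}G$.

Our main result is an exponential lower bound, valid for all algorithms, on the cost of computing $v$ when $\theta\ne0$. It holds under the assumptions of both approaches in [4], with constants independent of $d$ when matrices carry the operator norm. For comparison, we show that the risk-neutral and risk-sensitive problems on the same class have quasi-polynomial cost.

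The reason for the difference is the following identity. Let $M$ be a continuous martingale with $M_0=0$ and bounded quadratic variation, and let $G=M_1+\theta\langle M\rangle_1$. Then

$$
Ee^{-2\theta G}=1,\qquad EG-\theta\operatorname{Var}G=-\tfrac23\theta^2EM_1^3-\theta^3\operatorname{Var}\langle M\rangle_1 .
$$

A risk-sensitive controller is indifferent between all such rewards, whereas a mean-variance controller cares about a third moment. We use this third moment to make the controller report the accumulated reward truthfully, through a quadratic scoring rule [22]. The accumulated reward then serves as the memory of the verifier in the sum-check protocol of Lund, Fortnow, Karloff and Nisan [17]. Interactive proofs were used earlier to show hardness of stochastic optimisation, for instance in [8].

The obstacle is non-degeneracy, since the noise prevents the controller from placing $Z$ where it wishes. We overcome it by a quantitative use of the phenomenon behind the singular transition probabilities of Fabes and Kenig [10].

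## 2. Mean-Variance Control

Fix $K>1$. We make the following assumption on the data.

**(A$_K$)**
- The functions $b,\sigma,\bar b,\bar\sigma,f,\Phi$ are bounded by $K$ and $K$-Lipschitz in all their arguments. Vectors carry the Euclidean norm and matrices the operator norm.
- $\sigma\ge 1/K$ and $\bar\sigma\bar\sigma^T\ge K^{-2}I$.

Thus $G^\alpha\in[-2K,2K]$.

**DEFINITION 2.1.** An *algorithm* may evaluate the data at any points, and may sample $\Xi_{t'}$ given any value of $\Xi_t$, $t<t'$. It may be adaptive and randomised. It has *accuracy* $\varepsilon$ if, for every $d$-dimensional problem satisfying (A$_K$), its output is within $\varepsilon$ of $v$ with probability at least $2/3$. Its *cost* is the worst-case number of evaluations, samples and elementary operations with real numbers.

The lower bound uses only a local property of the criterion.

**(A$_J$)** There are $y_0\in(-2K,2K)$ and constants $c_0$, $c_1>0$, $c_2$, $c_3$, $C$ such that, whenever $y_0+Y$ takes values in $[-2K,2K]$,

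$$
\Big|J(y_0+Y)-c_0-\sum_{j=1}^3c_jEY^j\Big|\le C\big(EY^4+(EY)^2\big),
\qquad
\gamma:=\frac{c_3}{c_1}-\frac23\Big(\frac{c_2}{c_1}\Big)^2\ne0 .
$$

**THEOREM 2.2.** *There is $\nu=\nu(K)>0$ with the following property. If $J$ satisfies (A$_J$) and $\min(d,1/\varepsilon)$ exceeds a constant depending on $J$ and $K$, then every algorithm of accuracy $\varepsilon$ makes, in the worst case, at least*

$$\exp\big(\min(d,1/\varepsilon)^\nu\big)$$

*evaluations of the data.*

**THEOREM 2.3.** *Let $J(G)=EU(G)$, where $U$ is affine or an affine function of $e^{\lambda y}$. For $0<\varepsilon\le1/2$ there is an algorithm of accuracy $\varepsilon$ and cost at most $\exp(C\log^2(d/\varepsilon))$, where $C=C(K,U)$.*

Call a criterion *hard* if the bound of Theorem 2.2 holds for it, and *easy* if the bound of Theorem 2.3 does. The two properties exclude each other.

**COROLLARY 2.4.** *On the class (A$_K$):*

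*i) The mean-variance criterion is easy for $\theta=0$ and hard for every $\theta\neq0$. For $\theta>0$ it is easy on the subclass $f=0$.*

*ii) Let $U\in C^4[-2K,2K]$ and $U'>0$. The criterion $EU(G)$ is easy if $U''/U'$ is constant, and hard otherwise.*

*iii) The criterion $EG+\sum_{j=2}^kc_jE(G-EG)^j$, $k\ge3$, is hard whenever $c_3\ne\frac23c_2^2$.*

*Proof.* In (iii), (A$_J$) holds with $y_0=0$ and $c_1=1$, because $2|EY|EY^2\le (EY)^2+EY^4$. The case $c_2=-\theta$, $c_3=0$ gives the hardness in (i). In (ii), Taylor's formula gives the expansion in (A$_J$) with $\gamma=\frac16(U''/U')'(y_0)$, and the easy cases are those of Theorem 2.3.

If $f=0$ and $\theta>0$, then, as in [4],

$$v=\max_{|y|\le K}\ \sup_\alpha E\big[\Phi(X_1)-\theta(\Phi(X_1)-y)^2\big].$$

The inner value is Lipschitz in $y$. By Proposition 5.1 below, it can be computed with mean error $O(\varepsilon^2)$ at each of $O(1/\varepsilon)$ grid points. ∎

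## 3. Properties of the Controlled Coordinate

In this section and the next,

$$dZ_t=(1+\varsigma\alpha_t)\,dW^0_t,$$

where $\varsigma$ is a fixed rational number in $(0,\min(1,K-1)]$.

We often use an elementary consequence of unimodality. A Gaussian variable of variance $s$, taken modulo $L$, has density at most

$$1/L+1/\sqrt{2\pi s}. \tag{2}$$

In particular, its law is within $L/\sqrt{2\pi s}$ of the uniform law in total variation.

The first lemma, proved by a standard barrier, says that the controller cannot aim at the boundaries of a fine partition.

**LEMMA 3.1.** *There is an absolute constant $C$ such that, for every strategy, $\rho>0$, $t\ge\rho^2$ and $0<\kappa\le1$,*

$$P\big(\operatorname{dist}(Z_t/\rho,\mathbb Z)\le\kappa\big)\le C\kappa^{1/4}.$$

*Proof.* By scaling, take $\rho=1$. The function $\psi(s,z)=s^{-1/8}e^{-z^2/(8s)}$ satisfies

$$
\frac a2\psi_{zz}-\psi_s=\psi\Big[\frac{(a-4)z^2}{32s^2}+\frac{1-a}{8s}\Big]\le0,\qquad 1\le a\le4 .
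$$

Hence $\sum_{j\in\mathbb Z}\psi(\kappa^2+t-r,Z_r-j)$ is a non-negative supermartingale for $r\in[t-1,t]$. Its initial value is bounded by an absolute constant. On the event in question its final value is at least $e^{-1/8}\kappa^{-1/4}$. ∎

The second lemma says that the controller can nevertheless send a message reliably, using cells that are only polynomially small.

**LEMMA 3.2.** *There is an integer $C_1=C_1(\varsigma)$ with the following property. Let $\mathcal M$ be a finite set with $|\mathcal M|\ge2$, let $\eta\in(0,1)$, $\tau>0$, and*

$$0<\rho\le\sqrt\tau\,(\eta/|\mathcal M|)^{C_1}.$$

*There is a labelling $\mathsf m:\mathbb Z\to\mathcal M$ such that, for every $g\in\mathcal M$ and every starting point $Z_0$, some strategy gives*

$$P\big(\mathsf m(\lfloor Z_\tau/\rho\rfloor)=g\big)\ge1-\eta .$$

*Proof.* Put

$$\beta=\tfrac14\big(e^{-1/2}-e^{-(1+\varsigma)^2/2}\big),\qquad I=\lceil32\beta^{-2}\log(2|\mathcal M|/\eta)\rceil .$$

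A Hamming ball of radius $I/4$ contains at most a fraction $e^{-I/8}$ of $\{\pm1\}^I$. So we can choose greedily words $e^g\in\{\pm1\}^I$, $g\in\mathcal M$, any two of which differ in at least $I/4$ places.

For a large integer $q=q(\varsigma)>80/\beta$, set $\tau_j=\tau q^{-4j}$ and $\lambda_j=q\sqrt{\tau_j}$. Choose $C_1$ so that the hypothesis implies $\rho\le\lambda_I/q$. Let $\mathsf m(i)$ maximise

$$\sum_{j=1}^Ie^g_j\cos(i\rho/\lambda_j)$$

over $g$, with each cosine rounded to precision $1/q$.

To send $g$, proceed in stages $[\tau-\tau_{j-1},\tau-\tau_j]$, $j=1,\dots,I$. Stage $j$ has length $(q^2-q^{-2})\lambda_j^2$. Use $\alpha=0$ until a time $\lambda_j^2$ of the stage remains. If $e^g_j\cos(Z/\lambda_j)>0$ at that moment, keep $\alpha=0$; otherwise use $\alpha=1$ for the rest of the stage. After the last stage use $\alpha=0$.

Running with constant volatility $s$ for a time $\lambda_j^2$ multiplies the expected cosine by $e^{-s^2/2}$. If the phase $Z/\lambda_j$ at the moment of decision were uniform, then

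$$u_j=e^g_j\cos(Z_{\tau-\tau_j}/\lambda_j)$$

would therefore have mean $4\beta/\pi$. By (2), for large $q$ its conditional mean given the earlier stages is at least $\beta$. Azuma's inequality and a union bound show that, outside an event of probability $|\mathcal M|e^{-\beta^2I/32}\le\eta/2$,

$$
\sum_{j:\,e_j^g\ne e_j^{g'}}u_j\ge\beta I/8\qquad\text{for all }g'\ne g. \tag{3}
$$

It remains to control the later motion of $Z$. Let $\sqrt{\tau_j}\,\Delta_j$ be its increment over $[\tau-\tau_j,\tau-\tau_{j+1}]$ for $j<I$, and over $[\tau-\tau_I,\tau]$ for $j=I$. The conditional expectation of $e^{|\Delta_j|}$ is at most $2e^2<e^3$. Thus $\sum_j|\Delta_j|\le4I$ outside an event of probability $e^{-I}\le\eta/2$. Summing geometric series, we then get

$$
\sum_{j=1}^I\frac{|Z_\tau-Z_{\tau-\tau_j}|}{\lambda_j}\le\frac2q\sum_{j=1}^I|\Delta_j|\le\frac{8I}q .
$$

Replacing $Z_\tau$ by $\rho\lfloor Z_\tau/\rho\rfloor$ and rounding the cosines add at most $2I/q$ to the total error. Since $10I/q<\beta I/8$, inequality (3) makes $g$ the unique maximiser. ∎

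## 4. The Lower Bound

Let $p$ be a large prime and $1\le n\le p/12$. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$, and write $\equiv$ for congruence modulo $p$. Let $\mathcal Q$ be the space of polynomials over $\mathbb F_p$ in $n$ variables, of degree at most three in each. For $Q\in\mathcal Q$ put

$$\Sigma(Q)=\sum_{x\in\{0,1\}^n}Q(x)\in\mathbb F_p .$$

We construct a control problem whose value reveals whether $\Sigma(Q)=0$. In this section constants depend only on $J$ and $K$.

### 4.1 A discrete game

The two lemmas of this subsection are known, and we include their short proofs. The first is the sum-check protocol [17] in additive form. Let $\mathcal M$ be the set of the $p^3$ polynomials $g$ in one variable over $\mathbb F_p$ with $\deg g\le3$ and $g(0)+g(1)=0$.

**LEMMA 4.1.** *In rounds $k=1,\dots,n$ a player chooses $g_k\in\mathcal M$, and then $r_k\in\mathbb F_p$ is drawn. Each value of $r_k$ has conditional probability at most $2/p$ given the past and $g_k$. The player wins if*

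$$\sum_{k=1}^ng_k(r_k)\equiv Q(r_1,\dots,r_n).$$

*If $\Sigma(Q)=0$, the player can always win. Otherwise the probability of winning is at most $1/2$.*

*Proof.* Put

$$Q_k(r_1,\dots,r_k)=2^{k-n}\sum_{x\in\{0,1\}^{n-k}}Q(r_1,\dots,r_k,x),$$

and $g^*_k(\cdot)=Q_k(r_1,\dots,r_{k-1},\cdot)-Q_{k-1}(r_1,\dots,r_{k-1})$. Then $g_k^*\in\mathcal M$. The discrepancy $e_k=\sum_{j\le k}g_j(r_j)-Q_k(r_1,\dots,r_k)$ satisfies

$$e_0=-2^{-n}\Sigma(Q),\qquad e_k=e_{k-1}+(g_k-g^*_k)(r_k),$$

and winning means $e_n=0$. If $e_0=0$, the choice $g_k=g_k^*$ wins.

If $e_{k-1}\ne0$, the polynomial $e_{k-1}+g_k-g_k^*$ is non-zero, since its values at $0$ and $1$ add up to $2e_{k-1}$. It has at most three roots. Hence, if $e_0\ne0$, then $P(e_n=0)\le6n/p\le1/2$. ∎

The second lemma is the query bound for polynomial summation [1, 14]; see also [6].

**LEMMA 4.2.** *Let $Q$ be uniform on $\{Q\in\mathcal Q:\Sigma(Q)=j\}$. The answers to fewer than $2^n$ adaptively chosen evaluations of $Q$ have the same law for $j=0$ and for $j=1$.*

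*Proof.* Given fewer than $2^n$ points, some non-zero multilinear polynomial vanishes at all of them. It is non-zero at some $x^\circ\in\{0,1\}^n$. Multiply it by the multilinear indicator of $x^\circ$ and normalise. This gives $Q^\circ\in\mathcal Q$ which vanishes at the given points and has $\Sigma(Q^\circ)=1$. The map $Q\mapsto Q+Q^\circ$ shows that each sequence of questions and answers is equally likely in the two cases. ∎

We next turn the game into payments of mean zero. For $i\in\mathbb Z$, let $r(i)$ and $r'(i)$ be the residues of $i$ and $\lfloor i/p\rfloor$ modulo $p$. Define the integers

$$
\pi_k(g,i)=g(r(i))-p\,\mathbf 1\{r'(i)<g(r(i))\},\qquad k\le n .
$$

Fix a surjection $y:\mathcal M\to\{-p^2,\dots,p^2\}$. For an additional round, in which the player will report the sum of these payments, define

$$
\pi_{n+1}(g,i)=(-1)^i\,p^4\sqrt{p^2+y(g)\operatorname{sgn}\gamma}.
$$

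Each $\pi_k(g,\cdot)$ has period $2p^2$, has mean zero over a period, and is bounded by $\Pi=2p^5$. For $k\le n$ we have $|\pi_k|\le p$ and $\pi_k(g,i)\equiv g(r(i))$.

### 4.2 The control problem

Put $\Gamma=\frac32|\gamma|p^8$ and

$$
\begin{gathered}
\eta=p^{-100},\qquad \rho=p^{-1}(\eta/p^3)^{C_1},\qquad \zeta=\eta^8\rho,\\
\delta=(\zeta/\eta)^2,\qquad \delta'=(\zeta\eta)^2,\qquad \Theta=1/\delta',\qquad \ell=\Theta^{-5},\qquad D=\ell^{-3}.
\end{gathered}
$$

All parameters in this display are fixed integer powers of $p$. Let $\mathsf m$ be the labelling of Lemma 3.2 with $\tau=p^{-2}$, and write

$$g(z)=\mathsf m(\lfloor z/\rho\rfloor),\qquad i(\xi)=\lfloor\xi/\zeta\rfloor .$$

For $k=1,\dots,n+1$, round $k$ ends at $T_k=k/(n+1)$. Its message is fixed at $t_k=T_k-2\delta$.

We need three kinds of cut-off functions, all taken piecewise polynomial.

- $\omega:\mathbb R\to[0,1]$ is $C^3$ and $1$-periodic. It vanishes near $\mathbb Z$, equals $1$ at distance at least $\eta^4$ from $\mathbb Z$, and satisfies $|\omega^{(j)}|\le C\eta^{-4j}$.
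- $\chi_k:\mathbb R\to[0,1]$ is $C^3$. It equals $1$ when $T_k-t\in[2\delta',\delta]$, vanishes unless $T_k-t\in(\delta',2\delta)$, and satisfies $|\chi_k^{(j)}|\le C\Theta^j$.
- $\phi_k$ is the tent function of integral one on $[T_k,T_k+\delta']$.

**The factors.** Let $\Xi=(\Xi^0,\Xi^1,\dots,\Xi^n)$. The scalar Wiener process $\Xi^0$ supplies the random draws. The block $\Xi^k\in\mathbb R^D$ records the $k$-th draw in its volatility:

$$
d\Xi^k_t=\Big(1+\ell\,\phi_k(t)\,\omega(\Xi^0_t/\zeta)\big[r(i(\Xi^0_t))+\tfrac12\big]\Big)^{1/2}dW^k_t .
$$

Here the $W^k$ are disjoint blocks of $W'$. We write $x=(z,\xi,\xi^1,\dots,\xi^n)$ and

$$R_k(x)=\ell^{-1}\big(|\xi^k|^2/D-1\big).$$

**The rewards.** With $\mathcal N$ a standard normal variable, let

$$
\begin{aligned}
H_k(g,t,\xi)&=E\,\pi_k\big(g,i(\xi+\sqrt{T_k-t}\,\mathcal N)\big),\qquad t\le T_k,\\
w(t,z,\xi)&=\sum_{k=1}^{n+1}\chi_k(t)\,\omega(z/\rho)\,H_k(g(z),t,\xi).
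\end{aligned}
$$

At each time at most one term of the sum is non-zero. Writing $\sigma_a=1+\varsigma a$, define

$$
\begin{aligned}
f={}&\frac{y_0}2-\ell\Big(w_t+\frac{\sigma_a^2}2w_{zz}+\frac12w_{\xi\xi}\Big)
-\Big(\frac{c_2}{c_1}\ell^2+\Gamma\ell^3\mathbf 1_{\{t\le T_n\}}\Big)\big(\sigma_a^2w_z^2+w_\xi^2\big),\\
\Phi={}&\frac{y_0}2+\Gamma\ell^3\,\varphi,
\end{aligned}
$$

where

$$
\varphi=\omega(z/\rho)\Big[\mathbf 1\big\{y(g(z))\equiv Q(\lfloor R_1\rfloor,\dots,\lfloor R_n\rfloor)\big\}\prod_{k=1}^n\omega(R_k)\mathbf 1_{\{0<R_k<p\}}-y(g(z))^2\Big].
$$

Only $\Phi$ depends on $Q$, and one evaluation of $\Phi$ involves at most one value of $Q$.

**LEMMA 4.3.** *For large $p$ this problem satisfies (A$_K$).*

*Proof.* Every discontinuous expression is multiplied by a factor that vanishes near its jumps. Since $T_k-t\ge\delta'$ on the support of $\chi_k$, the usual heat kernel estimates give

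$$
|\partial_t^h\partial_z^j\partial_\xi^lw|\le C\,\Pi\,\Theta^{h+l/2}(\eta^4\rho)^{-j},\qquad h\le2,\quad j,l\le3. \tag{4}
$$

Both $\Pi$ and $(\eta^4\rho)^{-1}$ are at most $\Theta^{1/2}$. Thus $f-y_0/2$ and its Lipschitz constant are $O(\ell\Theta^3)=o(1)$. The same bound holds for the diagonal matrix $\bar\sigma-I$, whose entries are non-negative.

On $\{R_k<p\}$ we have $|\nabla R_k|\le C/(\ell\sqrt D)\le1$. So $\Phi-y_0/2$ and its Lipschitz constant are $O(\ell^3\Theta^2)=o(1)$. Finally, $|y_0|/2<K$, the drifts vanish, and $1\le\sigma_a\le K$. ∎

### 4.3 Its value

Fix any strategy. Put

$$g_k=g(Z_{t_k}),\qquad i_k=i(\Xi^0_{T_k}),\qquad r_k=r(i_k),$$

and

$$
S=\sum_{k=1}^n\pi_k(g_k,i_k),\qquad L=\pi_{n+1}(g_{n+1},i_{n+1}),\qquad \hat S=y(g_{n+1}).
$$

Note that $S$ and $\hat S$ are integers of modulus at most $p^2$.

By (2), given $\mathcal F_t$ with $t\le T_k-\delta$, the law of $i_k$ modulo $2p^2$ is within $2p^2\eta$ of the uniform law. In particular, $(g_k,r_k)_{k\le n}$ is a play of the game in Lemma 4.1. It is won exactly when $S\equiv Q(r)$, where $r=(r_1,\dots,r_n)$.

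Define the martingale

$$
M_t=\int_0^tw_z\,dZ+\int_0^tw_\xi\,d\Xi^0 ,
$$

with integrands evaluated along $(t,Z_t,\Xi^0_t)$. Write $\|\cdot\|_4$ for the norm of $L^4(P)$.

**LEMMA 4.4.** *Uniformly over strategies,*

$$\|M_{T_n}-S\|_4+\|M_1-S-L\|_4\le Cp^{-19}.$$

*Proof.* The martingale moves only on the intervals $[t_k,T_k]$. It suffices to show that its increment there is within $C\Pi\eta^{1/4}=O(p^{-20})$ of $\pi_k(g_k,i_k)$. We use the Burkholder–Davis–Gundy inequalities throughout.

By (4), the integral against $dZ$ has norm at most

$$C\Pi\sqrt\delta/(\eta^4\rho)=C\Pi\eta^3 .$$

Replacing $Z_t$ by $Z_{t_k}$ in the other integral changes it by at most

$$C\Pi\,\delta\,\Theta^{1/2}/(\eta^4\rho)=C\Pi\eta .$$

What remains is $\omega(Z_{t_k}/\rho)\int_{t_k}^{T_k}\chi_k\,dh$, where

$$h_t=H_k(g_k,t,\Xi^0_t)=E[\pi_k(g_k,i_k)\mid\mathcal F_t].$$

Since $\pi_k(g,\cdot)$ has mean zero, $|h_t|\le4\Pi p^2\eta$ for $t\in[t_k,T_k-\delta]$. By (2), the probability that $i(\Xi^0_{T_k-2\delta'})\ne i_k$ is at most $C\sqrt{\delta'}/\zeta=C\eta$. Hence

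$$\|h_{T_k}-h_{T_k-2\delta'}\|_4\le C\Pi\eta^{1/4}.$$

As $\chi_k=1$ on $[T_k-\delta,T_k-2\delta']$, these two bounds give

$$\Big\|\int_{t_k}^{T_k}\chi_k\,dh-h_{T_k}\Big\|_4\le C\Pi\eta^{1/4}.$$

Finally, $h_{T_k}=\pi_k(g_k,i_k)$ is bounded by $\Pi$, and $\omega(Z_{t_k}/\rho)=1$ outside an event of probability $C\eta$, by Lemma 3.1. ∎

**LEMMA 4.5.** *Outside an event of probability at most $Cp\eta$,*

$$\varphi(X_1)=\mathbf 1\{\hat S\equiv Q(r)\}-\hat S^2 .$$

*Proof.* By Lemma 3.1, $\operatorname{dist}(Z_{t_{n+1}}/\rho,\mathbb Z)>2\eta^4$ with probability at least $1-C\eta$. By Chebyshev's inequality, $|Z_1-Z_{t_{n+1}}|\le\eta^4\rho$ with probability at least $1-8\eta^6$. When both hold, $g(Z_1)=g_{n+1}$ and $\omega(Z_1/\rho)=1$.

Fix $k\le n$. By (2), with probability at least $1-C\eta$ the process $\Xi^0/\zeta$ stays at distance at least $\eta^4$ from $\mathbb Z$ during $[T_k,T_k+\delta']$. The squared volatility of $\Xi^k$ then has integral $1+\ell(r_k+\frac12)$ over $[0,1]$.

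By Itô's formula, $|\Xi^k_1|^2/D$ differs from the integral of the squared volatility by a martingale term with second moment at most $64/D$. Therefore

$$|R_k(X_1)-r_k-\tfrac12|\le\tfrac14$$

outside an event of probability $C\eta+C/(D\ell^2)\le C\eta$. Sum over $k$. ∎

**PROPOSITION 4.6.** *Uniformly over strategies and over $Q$,*

$$
J(G^\alpha)=c_0+c_1\Gamma\ell^3\Big(E\big[\mathbf 1\{\hat S\equiv Q(r)\}-(S-\hat S)^2\big]+O(p^{-2})\Big).
$$

*Proof.* Since $w$ vanishes at $t=0$ and $t=1$, Itô's formula gives $G^\alpha=y_0+Y$, where

$$
Y=\ell M_1-\frac{c_2}{c_1}\ell^2\langle M\rangle_1+\ell^3B,\qquad
B=\Gamma\big(\varphi(X_1)-\langle M\rangle_{T_n}\big).
$$

By (4), $\langle M\rangle_1\le C\Theta^2$, $\|M_1\|_4\le C\Theta$ and $|B|\le C\Theta^3$. Also $EM_1=0$, $E\langle M\rangle_1=EM_1^2$, and $E[M_1\langle M\rangle_1]=\frac13EM_1^3$. Consequently, up to errors $O(\ell^4\Theta^4)$,

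$$
\begin{aligned}
EY&=-\frac{c_2}{c_1}\ell^2EM_1^2+\ell^3EB,\\
EY^2&=\ell^2EM_1^2-\frac{2c_2}{3c_1}\ell^3EM_1^3,\\
EY^3&=\ell^3EM_1^3 .
\end{aligned}
$$

The terms $EY^4$ and $(EY)^2$ are also $O(\ell^4\Theta^4)=O(\ell^3/\Theta)$. On substituting into (A$_J$), the terms of order $\ell^2$ cancel:

$$
J(G^\alpha)=c_0+c_1\ell^3\big(EB+\gamma EM_1^3+O(1/\Theta)\big). \tag{5}
$$

Since $E\langle M\rangle_{T_n}=EM_{T_n}^2$, Lemmas 4.4 and 4.5 give

$$
EB=\Gamma E\big[\mathbf 1\{\hat S\equiv Q(r)\}-\hat S^2-S^2\big]+O(1). \tag{6}
$$

As $|S+L|\le3p^5$, Lemma 4.4 also gives $EM_1^3=E(S+L)^3+O(1)$.

The variables $S$ and $|L|$ are $\mathcal F_{t_{n+1}}$-measurable, and $(-1)^{i_{n+1}}$ has conditional mean $O(p^2\eta)$. So $E[S^2L]$ and $EL^3$ are $O(1)$, while $ES^3=O(p^6)$. Moreover,

$$L^2=p^{10}+p^8\hat S\operatorname{sgn}\gamma ,$$

and $ES=O(p^{-19})$ because $EM_{T_n}=0$. It follows that

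$$
\gamma EM_1^3=3\gamma E[SL^2]+O(p^6)=2\Gamma E[S\hat S]+O(p^6). \tag{7}
$$

Insert (6) and (7) into (5), and recall that $\Gamma=\frac32|\gamma|p^8$. ∎

### 4.4 Proof of Theorem 2.2

Since $S$ and $\hat S$ are integers,

$$
\mathbf 1\{\hat S\equiv Q(r)\}-(S-\hat S)^2\le\mathbf 1\{S\equiv Q(r)\},
$$

with equality when $\hat S=S$. By Lemma 4.1 and Proposition 4.6,

$$
v\le c_0+c_1\Gamma\ell^3\big(\tfrac12+o(1)\big)\qquad\text{if }\Sigma(Q)\ne0. \tag{8}
$$

Now let $\Sigma(Q)=0$. The interval $[t_k-p^{-2},t_k]$ begins after the end of round $k-1$. On it, use Lemma 3.2 to send the winning message $g^*_k$ if $k\le n$, and a message $g$ with $y(g)=S$ if $k=n+1$. All messages arrive with probability at least $1-p\eta$, and $(S-\hat S)^2\le4p^4$ in any case. Hence

$$
v\ge c_0+c_1\Gamma\ell^3\big(1-o(1)\big)\qquad\text{if }\Sigma(Q)=0. \tag{9}
$$

For large $p$ the gap between (8) and (9) exceeds $2\ell^3$.

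Choose $C_2=C_2(K)$ so that $\ell^3\ge p^{-C_2}$ and the dimension $2+nD$ is at most $p^{C_2}$. Given $m=\min(d,1/\varepsilon)$, take a prime $p\in[\frac12m^{1/C_2},m^{1/C_2}]$ and put $n=\lfloor p/12\rfloor$. Add idle Wiener coordinates to reach dimension $d$.

An algorithm of accuracy $\varepsilon$ then distinguishes $\Sigma(Q)=0$ from $\Sigma(Q)=1$ with probability at least $2/3$. The factors and all data other than $\Phi$ do not depend on $Q$. By Lemma 4.2, the algorithm must make at least $2^n$ evaluations of $\Phi$ in the worst case. This proves the theorem with $\nu=1/(2C_2)$. ∎

**REMARK 4.7.** Explicit formulae for the data do not remove the difficulty. Consider the mean-variance criterion with rational $\theta\neq0$. For a graph on $n$ vertices with maximum degree three, take

$$Q=\prod_{\{i,j\}\text{ an edge}}(1-x_ix_j).$$

Then $\Sigma(Q)$ is the number of independent sets modulo $p$, and all the data above can be evaluated in polynomial time.

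Apply (8) and (9) to $Q-j2^{-n}$ for each $j\in\mathbb F_p$ and for $n+1$ primes $p\in[12n,n^2]$, with $n$ large. The Chinese remainder theorem then recovers the number of independent sets. Computing this number for such graphs is #P-complete [11]. So approximating $v$ to inverse polynomial accuracy is #P-hard under Turing reductions.

**REMARK 4.8.** The proof of (8) and (9) works in any filtration for which $W$ is a Wiener process. The regularisation of [4] adds $\varepsilon'\tilde W_1$ to the reward, and changes the mean-variance criterion of each strategy by at most $|\theta|(4K\varepsilon'+\varepsilon'^2)$. So the lower bound also holds for the regularised value when $\varepsilon'\le\varepsilon$, since $\Gamma\to\infty$.

## 5. Risk-Neutral and Risk-Sensitive Control

The proof of Theorem 2.3 combines nested simulation with a contraction argument of Cordes type [9]. Both ideas are standard.

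**PROPOSITION 5.1.** *Assume (A$_K$), and let $c(a,t,x)$ satisfy the same conditions as $f$. The number*

$$
u=\sup_\alpha E\Big[\int_0^1e^{\int_0^tc\,ds}f\,dt+e^{\int_0^1c\,ds}\,\Phi(X_1)\Big]
$$

*can be computed with mean absolute error at most $\varepsilon\le1/2$ at cost $\exp(C\log^2(d/\varepsilon))$, where $C=C(K)$.*

Theorem 2.3 follows from this and Markov's inequality. For affine $U$ take $c=0$. For exponential $U$ take discount coefficient $\lambda f$, no running reward, and terminal payment $\pm e^{\lambda\Phi}$, enlarging $K$ as necessary.

*Proof.* Constants below depend only on $K$.

**Step 1: freezing the factors.** Let $h=1/m$ for an integer $m$, and $\underline t=h\lfloor t/h\rfloor$. Replace $(t,\Xi_t)$ by $(\underline t,\Xi_{\underline t})$ in $b,\sigma,c,f$. Allow only strategies which at time $t$ depend on $W^0$ up to time $t$ and on $W'$ up to time $\underline t$. Call the resulting value $u_h$.

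Since $E|\Xi_t-\Xi_s|^2\le Cd|t-s|$, Gronwall's lemma gives $u_h\le u+C\sqrt{dh}$.

Conversely, write a given strategy as a non-anticipating functional of $(W^0,W')$. Apply this functional to the Wiener process $(W^0_{\cdot+h}-W^0_h,\,W')$. We obtain processes $\hat\alpha,\hat Z$ with the same expected payoff. The delayed strategy $\hat\alpha_{t-h}$, extended by zero on $[0,h)$, is allowed in the frozen problem.

Let $Z'$ be its state process there. As $W'$ is independent of $W^0$, we may condition on $W'$ and use Gronwall's lemma to get $E|Z'_{t+h}-\hat Z_t|^2\le Cdh$. Thus

$$|u-u_h|\le C\sqrt{dh}.$$

By Bellman's principle, $u_h$ is obtained in $m$ backward steps. Each takes a conditional expectation in the factors and then solves a one-dimensional Bellman equation in $z$ over a time $h$. The intermediate functions are bounded and Lipschitz in $z$ with constant $C$, again by Gronwall's lemma.

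**Step 2: a grid in $z$.** Let $N$ be a large multiple of $m$, $\Delta=1/N$ and $\varrho=K\sqrt{2\Delta}$. On $\varrho\mathbb Z$, let $D_\pm$ be the forward and backward difference quotients, and $D^2=D_+D_-$. Let $\xi_j=\Xi_{\underline{j\Delta}}$, which is a Markov chain. Define

$$
F_j(U)=\max_a\Big\{\tfrac12\sigma^2D^2U+b^+D_+U-b^-D_-U+cU+f\Big\}.
$$

Here the coefficients are frozen at $(\underline{j\Delta},\xi_j)$, and $a$ runs over a grid of mesh at most $\varrho$ in $[0,1]$. Consider the scheme

$$
V_N=\Phi(\cdot,\xi_N),\qquad U_j=E[V_{j+1}\mid\xi_j],\qquad V_j=U_j+\Delta F_j(U_j).
$$

Each step is monotone and $(1+K\Delta)$-Lipschitz in the supremum norm. Hence $|U_j|,|V_j|\le C$.

We use the error bound of Barles and Jakobsen [5, Theorem 3.1 and Section 4]. It states that, for a Bellman equation with bounded Lipschitz coefficients and terminal function, on a horizon at most one, such a monotone scheme has uniform error at most $C\varrho^{1/5}$. Restricting $a$ to the grid changes the value by $O(\varrho)$. Applying the bound in each of the $m$ backward steps gives

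$$|V_0(0)-u_h|\le Cm\varrho^{1/5}.$$

Only the points $i\varrho$ with $|i|\le N$ influence $V_0(0)$. We may therefore close these points into a cycle. From now on $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{2N+1}$.

**Step 3: a contraction.** The matrix $A=I+\frac12K^2\Delta D^2$ is symmetric and stochastic, with spectrum in $[0,1]$. Write

$$V_j=AU_j+\mathcal R_j(U_j),\qquad \mathcal R_j(U)=\Delta F_j(U)+(I-A)U .$$

For $e=U-U'$ we have, pointwise,

$$
|\mathcal R_j(U)-\mathcal R_j(U')|\le(1-K^{-4})|(I-A)e|+K\Delta\big(|D_+e|+|D_-e|+|e|\big).
$$

Let $\vartheta=1-\mu\Delta$ and $\Lambda=I-\vartheta A$, where $\mu$ is a large constant and $N\ge2\mu$. Diagonalising $A$ gives

$$\|(I-A)e\|\le\|\Lambda e\|,\qquad \|e\|\le\|\Lambda e\|/(\mu\Delta).$$

Summation by parts gives $K^2\Delta\|D_\pm e\|^2=2\langle(I-A)e,e\rangle$. Therefore

$$
\|\mathcal R_j(U)-\mathcal R_j(U')\|\le\big(1-K^{-4}+2\sqrt{2/\mu}+K/\mu\big)\|\Lambda e\|\le q\|\Lambda e\|, \tag{10}
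$$

where $q=1-\frac12K^{-4}$ and $\mu=\mu(K)$ is large enough.

For a fixed path of the chain and any sequence of vectors $Y=(Y_j)_{j<N}$, define

$$
\begin{aligned}
(\mathcal TY)_j&=A^{N-1-j}\Phi(\cdot,\xi_N)+\sum_{j<i<N}A^{i-1-j}\mathcal R_i(Y_i),\\
\|Y\|_*^2&=\sum_{j<N}\vartheta^{2(N-j)}\|\Lambda Y_j\|^2 .
\end{aligned}
$$

The solution of the scheme satisfies $U_j=E[(\mathcal TU)_j\mid\xi_j]$. With $s_i=\vartheta^{N-i}(\mathcal R_i(Y_i)-\mathcal R_i(Y_i'))$,

$$
\vartheta^{N-j}\Lambda(\mathcal TY-\mathcal TY')_j=\vartheta\sum_{j<i<N}\Lambda(\vartheta A)^{i-1-j}s_i .
$$

On an eigenvector of $\vartheta A$ with eigenvalue $\lambda\in[0,1)$, this is a convolution with the kernel $(1-\lambda)\lambda^k$, $k\ge0$, of total mass one. Young's inequality and (10) give, for every path,

$$
\|\mathcal TY-\mathcal TY'\|_*\le q\|Y-Y'\|_* . \tag{11}
$$

**Step 4: simulation.** Put $\hat U^0=0$. To compute $\hat U^{l+1}_j$ at a given value of $\xi_j$, simulate $N^8$ independent continuations of the chain. Along each, compute $\hat U^l_i$ for all $i>j$ by independent recursive calls. Return the average of the vectors $(\mathcal T\hat U^l)_j$.

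Let $e_l^2=E\|\hat U^l-U\|_*^2$, with the norm evaluated along the chain started at zero. The error at level $l+1$ is the sum of two averages.

- The first is the average of $(\mathcal T\hat U^l-\mathcal TU)_j$. By Jensen's inequality, the Markov property and (11), it contributes at most $qe_l$.
- The second is the average of the conditionally centred, independent vectors $(\mathcal TU)_j-U_j$. Their entries are $O(N)$, since $\mathcal R_i(U_i)=V_i-AU_i$ is bounded. This average contributes at most $CN^2/N^4$.

Thus $e_{l+1}\le qe_l+CN^{-2}$, and $e_0\le CN$. For some $l\le C\log N$ we obtain $e_l\le CN^{-2}$. Since $\vartheta^{-N}\le C$,

$$E\|\hat U^l_0-U_0\|\le CNe_l\le C/N .$$

The output is $\hat U_0^l+\Delta F_0(\hat U^l_0)$ at the origin. Its mean error is at most

$$C\big(\sqrt{d/m}+mN^{-1/10}+N^{-1}\big).$$

Take $m$ to be a large constant times $d/\varepsilon^2$, and $N=m^{20}$. Each call makes at most $N^9$ recursive calls and polynomially many other operations. The total cost is $N^{O(\log N)}$, as claimed. ∎

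## 6. Concluding Remarks

For non-degenerate diffusions with one controlled coordinate, the additional state variable of the HJB approach represents an exponential worst-case cost which no algorithm avoids. Among $C^4$ utilities with positive derivative, the cost is quasi-polynomial exactly in the linear and exponential cases. Thus replacing the mean-variance criterion by a risk-sensitive one changes the complexity of the problem, although the two agree to second order.

In our examples the oscillation of the total reward tends to zero. The difficulty therefore does not come from the failure of the mean-variance criterion to be monotone for large rewards. Since $K>1$ is arbitrary, it also persists when the controller can change the volatility only slightly.

The result has limits. It is a worst-case statement, and the exponent $\nu$ given by the proof is very small. The upper bound assumes that the factors can be sampled. The examples use a controlled volatility, and factors whose volatility depends on the state. We do not know whether the lower bound holds when only the drift and the running reward are controlled, or when the factors are standard Wiener processes.
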